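\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}_{\lambda,\gamma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Elementary Proofs of Prediction and Recovery Bounds\\ for Ordinal Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal embedding asks for a configuration of points that explains noisy comparisons
of their distances. Jain, Jamieson and Nowak bounded the prediction error of a nuclear
norm constrained estimator for this problem, and deduced that the configuration can be
recovered when the noise model is known. We simplify their analysis in three places.
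First, we prove their prediction bound, with smaller constants and one term fewer,
without any matrix concentration inequality. Following the $\ell_1$ norm of a vector
through a product of comparison matrices reduces the question to a lazy random walk on
the integers. Second, one application of Cauchy--Schwarz replaces the diagonalization
of the comparison operator. Third, the nonlinear formula that recovers the distance
matrix is read off from a single quadratic form.
\end{abstract}

\section{Ordinal Embedding}

In ordinal embedding we are told, for various triplets of items, which of two items is
nearer to the third, and we look for points in $\R^d$ that account for the answers. The
problem goes back to work in psychometrics \cite{Shepard,Kruskal}. Jain, Jamieson and
Nowak \cite{JJN} gave finite sample guarantees for noisy answers, along lines similar
to one-bit matrix completion \cite{Davenport}. Their main theorem is a bound on
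prediction error, and their recovery guarantees are derived from it. Jain, Mason and
Nowak \cite{JMN} later extended the theory to metric learning and streamlined the
recovery step.

Both papers reduce the prediction bound to the norm of a sum of random matrices. Both
then compute a matrix variance and invoke the matrix Bernstein inequality, whose proof
in \cite{Tropp} rests on Lieb's concavity theorem. An inequality of the same kind has a
more elementary proof \cite{TroppElem}, but that proof still passes through a
noncommutative trace inequality and a matrix Khintchine inequality. This paper shows
that none of these tools is needed. We keep the textbook reduction to a random matrix,
and then use just two facts: each comparison matrix has three nonzero columns of
$\ell_1$ norm $2$, and a random triplet contains a given item with probability $3/n$.
We also give short proofs of the recovery results, so that no lemma from \cite{JJN} or
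\cite{JMN} is assumed.

\subsection{Learning from Noisy Triplets}

Let $n\ge 3$, and let $\T$ be the set of triplets $(i,j,k)$ of distinct elements of
$\{1,\dots,n\}$ with $j<k$. Thus $|\T|=n(n-1)(n-2)/2$. The model of \cite{JJN} is as
follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\underline{\bf Learning from Noisy Triplets}\\[4pt]
Unknown points $x_1,\dots,x_n\in\R^d$ have squared distances
$D^\star_{ij}=\|x_i-x_j\|^2$. A query $t=(i,j,k)\in\T$ returns the label $y=-1$
(``$j$ is the nearer one to $i$'') with probability $p_t$, and $y=1$ otherwise. From $m$
labeled triplets, predict the labels of new ones. If
$p_t=f(D^\star_{ij}-D^\star_{ik})$ for a known link function $f$, also recover the
points up to a rigid motion.}}
\medskip

\noindent For the prediction bound, the probabilities $p_t$ are unrestricted.

\subsection{Organization of Paper}

Section~\ref{predict} contains the whole proof of the main theorem, in a slightly
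stronger form than in \cite{JJN}. Section~\ref{mle} converts prediction error into
error in distance differences, and Section~\ref{embed} recovers the embedding. Our five
theorems are numbered like their counterparts in the arXiv version of \cite{JJN}.

Two printed statements there need amending, as the supplementary materials explain.
Theorem~1 is proved for Lipschitz losses, but has a parenthetical clause about merely
bounded losses, which is false. The numerical constants displayed in Theorem~3 are
smaller than its proof delivers. We improve on what that proof delivers, but do not
claim the displayed constants.

\subsection{Notation and Assumptions}

We write $\langle A,B\rangle=\tr(A^TB)$, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for
the eigenvalues of a symmetric matrix. An unmarked norm is the Euclidean or operator
norm. Put $V=I-\frac1n\one\one^T$ and $J=\one\one^T-I$. A positive semidefinite matrix
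$G=X^TX$ is the Gram matrix of the columns of $X$, and their matrix of squared distances
is
\begin{equation}\label{G2D}
D=\diag(G)\one^T-2G+\one\diag(G)^T .
\end{equation}
Summing the entries shows that the average off-diagonal entry of $D$ is
\begin{equation}\label{sigma}
\sigma_D=\frac{2n\tr G-2\,\one^TG\one}{n(n-1)}\le\frac{2\tr G}{n-1}\le\frac{3\tr G}{n}.
\end{equation}
Stars refer to the true configuration and hats to the estimate.

\begin{assume}
The true points sum to zero, so that $G^\star=-\frac12VD^\star V$ by \eqref{G2D}.
\end{assume}

\begin{assume}
The observations $(t_1,y_1),\dots,(t_m,y_m)$ are independent copies of a pair $(t,y)$
in which $t$ is uniform on $\T$ and $\mathbb{P}(y=-1\mid t)=p_t$.
\end{assume}

\section{Prediction Error Bounds}\label{predict}

For $t=(i,j,k)$, let $L_t$ be the $n\times n$ matrix whose only nonzero entries form
the block
\[
\begin{pmatrix}0&-1&1\\-1&1&0\\1&0&-1\end{pmatrix}
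\]
in rows and columns $i,j,k$. Then $\langle L_t,G\rangle=D_{ij}-D_{ik}$. A loss is a pair
of functions $\ell_{1},\ell_{-1}:\R\to\R$, one for each label. The margin losses of
\cite{JJN}, such as the hinge and logistic losses, are the case $\ell_y(u)=\ell(yu)$.
The risk and the empirical risk are
\[
R(G)=\E\,\ell_y(\langle L_t,G\rangle),\qquad
\widehat R(G)=\frac1m\sum_{s=1}^m\ell_{y_s}(\langle L_{t_s},G\rangle).
\]
The nuclear norm of a positive semidefinite matrix is its trace, so the constraint set
of \cite{JJN} is
\[
\GG=\{G\succeq0:\ \tr G\le\lambda,\ \max\nolimits_{i,j}|G_{ij}|\le\gamma\}.
\]

We quote two standard facts about scalar random variables, of the kind also used in
\cite{JJN,JMN}. Here $\epsilon_1,\dots,\epsilon_m$ are independent uniform signs,
independent of the data, and $0<\delta<1$.
\begin{itemize}
\item \emph{The Rademacher bound} (\cite[Theorem 3.3]{MRT}, rescaled). Let
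$z,z_1,\dots,z_m$ be i.i.d., and let $\mathcal H$ be a family of functions with values
in $[-c,c]$. With probability at least $1-\delta$,
\[
\sup_{h\in\mathcal H}\Big(\E h(z)-\frac1m\sum_s h(z_s)\Big)
\le\frac2m\,\E\sup_{h\in\mathcal H}\sum_s\epsilon_sh(z_s)
+c\sqrt{\frac{2\log(1/\delta)}m}.
\]
\item \emph{Contraction} (\cite[Lemma 26.9]{SSBD}). If $\phi_1,\dots,\phi_m$ are
$L$-Lipschitz and $U\subset\R^m$ is bounded, then
$\E\sup_{u\in U}\sum_s\epsilon_s\phi_s(u_s)\le L\,\E\sup_{u\in U}\sum_s\epsilon_su_s$.
\end{itemize}

\begin{theorem}\label{main}
Suppose that $\ell_{1}$ and $\ell_{-1}$ are $L$-Lipschitz and that $G^\star\in\GG$. Let
$\widehat G\in\GG$ satisfy $\widehat R(\widehat G)\le\widehat R(G^\star)$, as every
empirical risk minimizer does. With probability at least $1-\delta$,
\[
R(\widehat G)-R(G^\star)\ \le\ \rho:=12L\lambda\sqrt{\frac{\log n}{nm}}
+12L\gamma\sqrt{\frac{\log(1/\delta)}{m}}.
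\]
\end{theorem}

\begin{proof}
By \eqref{sigma}, every $G\in\GG$ satisfies
$|R(G)-R(0)|\le L\,\E(D_{ij}+D_{ik})=2L\sigma_D\le6L\lambda/n$. So the excess risk never
exceeds $12L\lambda/n$, which proves the theorem when $m\le n\log n$. Assume from now on
that $m>n\log n$.

\smallskip\noindent\emph{Reduction to an eigenvalue.}
Put $A=\sum_s\epsilon_sL_{t_s}$. On $\GG$ we have $0\le D_{ij}\le4\gamma$, and hence
$|\langle L_t,G\rangle|\le4\gamma$. Apply the Rademacher bound with $c=8L\gamma$ to the
functions
$h_G(t,y)=\ell_y(\langle L_t,G\rangle)-\ell_y(\langle L_t,G^\star\rangle)$, and then
apply contraction with the data held fixed. The sample mean of $h_{\widehat G}$ is
nonpositive, so with probability at least $1-\delta$,
\[
R(\widehat G)-R(G^\star)\le\frac{2L}m\,\E\sup_{G\in\GG}\langle A,G\rangle
+8\sqrt2\,L\gamma\sqrt{\frac{\log(1/\delta)}m}.
\]
Here $\langle A,G\rangle\le\lambda_1(A)\tr G$, and $\lambda_1(A)\ge0$ because
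$\tr A=0$. Since $8\sqrt2<12$, it remains to show that
\begin{equation}\label{goal}
\E\lambda_1(A)\le6\sqrt{(m\log n)/n}.
\end{equation}

\smallskip\noindent\emph{Comparison with a lazy walk.}
The three nonzero columns of $L_t$ have $\ell_1$ norm $2$, so
\[
\|L_tv\|_1\le2\,(|v_i|+|v_j|+|v_k|)\qquad\text{for all }v\in\R^n .
\]
Fix indices $s_1,\dots,s_q\in\{1,\dots,m\}$ taking $b$ distinct values, and apply
$L_{t_{s_1}},\dots,L_{t_{s_q}}$ in turn to a standard basis vector. Each step at most
doubles the $\ell_1$ norm. When an index appears for the first time, its triplet is
independent of the current vector and contains each coordinate with probability $3/n$.
Such a step therefore multiplies the expected $\ell_1$ norm by at most $2\cdot3/n$.
Thus each column of the product has expected $\ell_1$ norm at most $2^q(3/n)^b$, and
\[
\E\tr\big(L_{t_{s_q}}\cdots L_{t_{s_1}}\big)\le n\,2^q(3/n)^b
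=n\,2^q\,\E[\eta_{s_1}\cdots\eta_{s_q}],
\]
where $\eta_1,\dots,\eta_m$ are Bernoulli variables of mean $3/n$, independent of each
other and of the signs. Multiply by $\E[\epsilon_{s_1}\cdots\epsilon_{s_q}]$, which is
$0$ or $1$, and sum over all $s_1,\dots,s_q$. In terms of the lazy walk
$W=\sum_s\epsilon_s\eta_s$, the result is
\begin{equation}\label{compare}
\E\tr(A^q)\le n\,\E(2W)^q\qquad(q=0,1,2,\dots).
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Let $\theta=\sqrt{(n\log n)/m}<1$, so that
$\cosh\theta-1\le(\cosh1-1)\theta^2\le\frac23\theta^2$. Summing \eqref{compare} with
weights $(\theta/2)^q/q!$ gives
\[
\E e^{\theta\lambda_1(A)/2}\le\E\tr e^{\theta A/2}\le n\,\E e^{\theta W}
=n\Big(1+\frac3n(\cosh\theta-1)\Big)^m\le n\,e^{2m\theta^2/n}=n^3 .
\]
By Jensen's inequality $\E\lambda_1(A)\le(6\log n)/\theta$, which is \eqref{goal}.
\end{proof}

For comparison, the bound in \cite[Theorem 1]{JJN} can be written as
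\begin{equation}\label{old}
\rho_0=12\sqrt2\,L\lambda\sqrt{\frac{\log n}{nm}}+\frac{4L\lambda\log n}{\sqrt3\,m}
+12\sqrt2\,L\gamma\sqrt{\frac{\log(2/\delta)}m}.
\end{equation}
So $\rho\le\rho_0/\sqrt2$ for all values of the parameters. As noted in \cite{JMN}, the
entry bound forces $\tr G\le n\gamma$. One may therefore always take $\lambda=n\gamma$,
and the first term of $\rho$ becomes $12L\gamma\sqrt{(n\log n)/m}$.

Two general ideas in the proof are borrowed. Bounding an eigenvalue by a trace
exponential is the usual first step in matrix concentration \cite{AW}. Comparing trace
moments term by term with those of a simpler model is the strategy of Bandeira and van
Handel \cite{BvH}, whose model is a smaller Gaussian matrix. What we add is the $\ell_1$
argument for \eqref{compare}. It allows a scalar model, and it is indifferent to the
order of the factors, so their failure to commute costs no work.

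\section{Maximum Likelihood Estimation}\label{mle}

From here on, $p_t=f(\langle L_t,G^\star\rangle)$ for a differentiable function
$f:\R\to(0,1)$, and the loss is the negative log-likelihood: $\ell_{-1}=-\log f$ and
$\ell_1=-\log(1-f)$. The next step is already short in \cite{JJN}, and we follow the
argument given there.

\begin{theorem}\label{kl}
Let $C_f=\inf\{|f'(\langle L_t,G\rangle)|:t\in\T,\ G\in\GG\}$. If $G,G^\star\in\GG$, then
\[
\frac{2C_f^2}{|\T|}\sum_{t\in\T}\langle L_t,G-G^\star\rangle^2\le R(G)-R(G^\star).
\]
\end{theorem}

\begin{proof}
Put $q_t=f(\langle L_t,G\rangle)$. The right side is the average over $t$ of
$\mathrm{KL}(p_t,q_t)$, where
$\mathrm{KL}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. As a function of $p$, this
vanishes along with its derivative at $p=q$, and has second derivative
$1/(p(1-p))\ge4$. Hence $\mathrm{KL}(p,q)\ge2(p-q)^2$, which is Pinsker's inequality.
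Since $\GG$ is convex, the mean value theorem gives
$|p_t-q_t|\ge C_f|\langle L_t,G-G^\star\rangle|$.
\end{proof}

\section{Maximum Likelihood Embedding}\label{embed}

Adding a multiple of $J$ to $D$ changes none of the differences $D_{ij}-D_{ik}$. We
therefore begin, as in \cite{JJN}, by estimating the \emph{centered distance matrix}
\[
C=D-\sigma_DJ ,
\]
which is the component of $D$ orthogonal to $J$.

\begin{theorem}\label{Crec}
In the setting of Theorems~\ref{main} and~\ref{kl}, suppose that $C_f>0$. With
probability at least $1-\delta$,
\[
\frac{\|\widehat C-C^\star\|_F^2}{n(n-1)}\le\frac{\rho}{2C_f^2}.
\]
\end{theorem}

\begin{proof}
We use the following isometry estimate. In \cite{JJN} it is obtained by finding every
eigenspace of an operator on $\R^{\binom n2}$. A direct proof of a few lines is in the
supplementary materials.

\begin{lemma}\label{rip}
If $H$ is a symmetric matrix with zero diagonal whose entries sum to zero, then
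\[
\frac n2\,\|H\|_F^2\le\sum_{(i,j,k)\in\T}(H_{ij}-H_{ik})^2\le(n-1)\|H\|_F^2 .
\]
\end{lemma}

\noindent Take $H=\widehat C-C^\star$, for which
$H_{ij}-H_{ik}=\langle L_t,\widehat G-G^\star\rangle$. By Theorems~\ref{main}
and~\ref{kl}, with probability at least $1-\delta$ the middle sum is at most
$|\T|\rho/(2C_f^2)$. Hence $\|H\|_F^2\le(n-1)(n-2)\rho/(2C_f^2)$.
\end{proof}

It remains to find the discarded number $\sigma_D$. For low-dimensional configurations
it is an eigenvalue of $C$. This is Theorem~4 of \cite{JJN}, where an earlier proof is
attributed to Tarazaga and Gallardo \cite{TG}.

\begin{theorem}\label{drep}
If $D$ is the matrix of squared distances of $n>d+2$ points in $\R^d$, then
$D=C+\lambda_2(C)J$.
\end{theorem}

\begin{proof}
Let the points be the columns of $X$. By \eqref{G2D}, every unit vector $v\perp\one$
satisfies
\[
v^TCv=\sigma_D-2\|Xv\|^2 .
\]
Now use the Courant--Fischer formula \cite{HJ},
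\begin{equation}\label{CF}
\lambda_2(C)=\max_{\dim P=2}\ \min_{v\in P,\ \|v\|=1}v^TCv .
\end{equation}
Every plane $P$ contains a unit vector orthogonal to $\one$, so
$\lambda_2(C)\le\sigma_D$. The subspace $\one^\perp\cap\ker X$ has dimension at least
$n-1-d\ge2$, and any plane in it attains the value $\sigma_D$.
\end{proof}

This argument needs no information about the rank, kernel or signature of $D$. The
subspace $\one^\perp\cap\ker X$ is the one used in \cite{JMN} to exhibit a repeated
eigenvalue of a shifted Gram matrix. As we recall it, the conference version of
\cite{JJN} also uses Courant--Fischer, together with Weyl's inequality and a lemma on
$\ker D$. We have not checked that version or \cite{TG}, and claim no priority for this
step.

Consistency now follows, with a rate in operator norm. A rate in Frobenius norm, under
an additional condition on the rank of $\widehat G$, was obtained in \cite{JMN}.

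\begin{theorem}
In the setting of Theorem~\ref{Crec}, let $n>d+2$ and put
$\widetilde G=-\frac12V(\widehat C+\lambda_2(\widehat C)J)V$. With probability at least
$1-\delta$,
\[
\frac{\|\widetilde G-G^\star\|^2}{n(n-1)}\le\frac{\rho}{2C_f^2}.
\]
In particular, $\widetilde G\to G^\star$ almost surely as $m\to\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{drep} and the identity $VJV=-V$ give
\[
\widetilde G-G^\star=-\tfrac12V(\widehat C-C^\star)V
+\tfrac12\big(\lambda_2(\widehat C)-\lambda_2(C^\star)\big)V .
\]
By \eqref{CF}, $|\lambda_2(\widehat C)-\lambda_2(C^\star)|\le\|\widehat C-C^\star\|$.
Since $\|V\|=1$, we get $\|\widetilde G-G^\star\|\le\|\widehat C-C^\star\|_F$, and
Theorem~\ref{Crec} applies. For almost sure convergence, take $\delta=m^{-2}$ and use
the Borel--Cantelli lemma.
\end{proof}

\section{Future work}

The comparison \eqref{compare} relies on each measurement touching only a few
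coordinates. In metric learning \cite{JMN} the measurement matrices are built from
feature vectors and are generally dense, so their $\ell_1$ column norms can be much
larger than their operator norms. We do not know whether an equally short scalar
comparison gives the bounds of \cite{JMN} in that generality.

\section{Supplementary Materials}

\subsection{Proof of Lemma~\ref{rip}}

\begin{proof}
Let $r=H\one$ be the vector of row sums. For any $N$ numbers,
$\sum_{j<k}(a_j-a_k)^2=N\sum_ja_j^2-(\sum_ja_j)^2$. Applying this to the $n-1$
off-diagonal entries of each row gives
\[
\sum_{(i,j,k)\in\T}(H_{ij}-H_{ik})^2=(n-1)\|H\|_F^2-\|r\|^2 ,
\]
and the upper bound follows. Since $\sum_ir_i=0$, we have
$\sum_{i\ne j}(r_i+r_j)^2=2(n-2)\|r\|^2$. By Cauchy--Schwarz,
\[
2\|r\|^2=\sum_{i\ne j}H_{ij}(r_i+r_j)\le\sqrt{2(n-2)}\,\|H\|_F\|r\| .
\]
Thus $\|r\|^2\le\frac{n-2}2\|H\|_F^2$, which gives the lower bound.
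\end{proof}

The estimate for $r$ is a finite population analogue of Hoeffding's variance inequality
for the projection of a symmetric kernel \cite{Hoeffding}.

\subsection{Remarks on the Original Statements}

\paragraph{Bounded losses.}
Theorem~1 of \cite{JJN} offers $|\sup_y\ell(y)|\le L\max\{1,12\gamma\}$ in parentheses
as an alternative to the Lipschitz hypothesis. The proof there uses the Lipschitz
property, and the alternative does not suffice. Take the $0$--$1$ loss, $L=1$, $n=3$,
$m=1$ and noiseless labels. Let $G^\star$ describe a centered triangle with sides
$4a,5a,6a$, and put $\lambda=\tr G^\star$ and $\gamma=\max_{i,j}|G^\star_{ij}|$. All six
relabelings of the triangle lie in $\GG$, and three of them agree with the single
observed comparison. So there is always an empirical risk minimizer that orders some
pair of sides wrongly, and its excess risk is at least $1/3$. Yet $\rho_0\to0$ as
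$a\to0$.

\paragraph{Constants in the recovery bound.}
Theorem~3 of \cite{JJN} is derived from Theorem~1, Theorem~2 (for $G\in\GG$, the set on
which $C_f$ is defined) and Lemma~3 of that paper. Two numerical factors are lost on
the way. First, the terms of \eqref{old} that contain $\lambda$ are carried into the
statement without their factor $4$. Second, Lemma~3 is stated with $n\|H\|_F^2$ as its
lower bound, but its proof counts only the entries above the diagonal. For the
Frobenius norm the correct constant is the $n/2$ of Lemma~\ref{rip}. For example, if
$n=3$ and $(H_{12},H_{13},H_{23})=(1,-1,0)$, then $\|H\|_F^2=4$ and the sum over
triplets is $6$. With both factors restored, the right side of that theorem is
$\rho_0/(2C_f^2)$. Our Theorem~\ref{Crec} improves this by a factor of at least
$\sqrt2$.

\end{document}
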